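# Exploratory mean-variance portfolio allocation under bankruptcy and leverage constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the entropy-regularized, continuous-time mean-variance (MV) problem with $d$ risky assets when wealth and portfolio are jointly confined to a convex set. The set must have an interior and allow holding cash, so bankruptcy prohibition and leverage caps are covered. We prove that the value function is a classical solution of the Hamilton–Jacobi–Bellman equation and that the unique optimal policy is a truncated Gaussian. The optimal wealth never touches a wealth floor, even at maturity, whereas the classical optimum under bankruptcy prohibition ends on the floor with positive probability. Near the floor, the rescaled policy converges to an explicit truncated Gaussian located at the Kelly portfolio. Its variance parameter is independent of the temperature and grows in time. Finally, exploration at temperature $\lambda$ over a horizon $T$ costs at most $\lambda dT$, and this constant is optimal.

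## 1 Introduction

Reinforcement learning (RL) improves a strategy by trying randomized actions. In portfolio management each trial is a trade, so it must respect the investor's limits. The most common limits involve current wealth: the account must stay solvent, and gross exposure may not exceed a multiple of the account value. The classical mean-variance (MV) problem [20, 27] has a well-developed theory with such limits [4, 16].

Wang and Zhou [24] studied MV allocation in the entropy-regularized *exploratory* framework of [23], and Wang [22] extended their analysis to $d$ risky assets. The main theorem of [22] gives a quadratic value function, an optimal Gaussian policy with time-decaying variance, the optimal wealth equation and the Lagrange multiplier. It assumes that trading is unconstrained, although the experiments in [22] impose a gross leverage cap. Later work has kept the quadratic structure in richer markets [2, 7]. Constraints on the sampled actions destroy that structure, and recent papers therefore drop the entropy and constrain only the mean of the policy [15, 26].

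This paper extends the main theorem of [22] to convex constraints on the *pair* (wealth, portfolio), imposed on every sampled action. The result is a state-constrained problem whose controls may be unbounded, whose volatility may vanish, and whose value function blows up at the boundary. We obtain a classical solution, the optimal policy, a strong solution of the wealth equation, and a unique multiplier for every interior target (Theorem 1). We then bound the cost of exploration sharply and uniformly over constraints (Theorem 2).

Wealth constraints also change the qualitative picture. Any positive temperature removes terminal ruin (Theorem 1(iii)). Near a wealth floor, exploration depends on wealth rather than on temperature, and its variance parameter increases toward maturity (Theorem 3).

## 2 Notations & Background

### 2.1 Classical continuous-time MV problem with constraints

The market is that of [22]. Fix $T>0$, an invertible volatility matrix $\sigma\in\mathbb R^{d\times d}$ and a market price of risk $\rho\in\mathbb R^d$, and put $\theta=|\rho|$. With discounted amounts $u_t\in\mathbb R^d$ in the risky assets, discounted wealth follows
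$$dx^u_t=\sigma u_t\cdot(\rho\,dt+dW_t),\qquad x^u_0=x_0. \tag{1}$$
The constraint is a set $\mathcal C\subset\mathbb R\times\mathbb R^d$. We write $K(x)=\{u:(x,u)\in\mathcal C\}$ and $I=\{x:K(x)\ne\emptyset\}$, and take $x_0\in I$. The following holds throughout.

**Assumption 1.** $\mathcal C$ is nonempty, open and convex, and $(x,0)\in\overline{\mathcal C}$ for every $x\in I$.

Thus $I$ is an open interval. Examples are:

- no constraint, $\mathcal C=\mathbb R^{1+d}$;
- bankruptcy prohibition or a wealth floor, $\mathcal C=(\ell,\infty)\times\mathbb R^d$;
- a gross leverage cap, $\mathcal C=\{\sum_i|u^i|<\Lambda x\}$;
- a risk budget, $\mathcal C=\{x>\ell,\ |\sigma u|<f(x)\}$, with $f$ positive and concave.

Each may be combined with short-selling or position limits.

A strategy $u$ is *feasible* if it is progressively measurable for the filtration of $W$, $\mathbb E\int_0^T|u_t|^2dt<\infty$, and $(x_t^u,u_t)\in\overline{\mathcal C}$ almost everywhere. The classical problem minimizes $\operatorname{Var}[x_T^u]$ over feasible $u$ with $\mathbb E[x^u_T]=z$. Its Lagrangian form is
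$$V^{\rm cl}(0,x_0;w)=\min_{u}\ \mathbb E[(x_T^u-w)^2]-(w-z)^2. \tag{2}$$
Let $z_-$ and $z_+$ be the infimum and supremum of $\mathbb E[x_T^u]$ over feasible $u$. They may be infinite.

### 2.2 Exploratory continuous-time MV problem with constraints

For a probability density $\pi$ on $\mathbb R^d$, set
$$b(\pi)=\int\rho'\sigma u\,\pi(u)du,\qquad a(\pi)=\Big(\int|\sigma u|^2\pi(u)du\Big)^{1/2},\qquad \mathcal E(\pi)=\int\pi\ln\pi\,du .$$
Let $\mathcal P(x)$ be the set of densities that vanish outside $K(x)$ and have finite $a(\pi)$ and $\mathcal E(\pi)$. The exploratory wealth process is
$$dX^\pi_t=b(\pi_t)\,dt+a(\pi_t)\,dB_t,\qquad \pi_t\in\mathcal P(X^\pi_t), \tag{3}$$
where $B$ is a scalar Brownian motion. Given a temperature $\lambda>0$, we minimize
$$J(\pi)=\mathbb E\Big[(X^\pi_T-w)^2+\lambda\int_0^T\mathcal E(\pi_t)\,dt\Big]-(w-z)^2 . \tag{4}$$
Appendix B defines the admissible controls and the optimal value function $V(t,x;w)$. For $\mathcal C=\mathbb R^{1+d}$ this is the problem of [22].

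## 3 Optimality of Truncated Gaussian Exploration

The Hamilton–Jacobi–Bellman (HJB) equation associated with (4) is
$$v_t+H(x,v_x,v_{xx})=0\ \text{ on }[0,T)\times I,\qquad v(T,x)=(x-w)^2-(w-z)^2, \tag{5}$$
where, for $q>0$,
$$H(x,p,q)=-\lambda\ln\int_{K(x)}\exp\Big(-\frac1\lambda\Big(p\,\rho'\sigma u+\frac q2|\sigma u|^2\Big)\Big)du .$$
Write $\mathcal N_K(\cdot\,|\,m,\Sigma)$ for the Gaussian density conditioned on $K$. The normalized integrand is
$$\Gamma_{x,p,q}=\mathcal N_{K(x)}\Big(\cdot\,\Big|-\sigma^{-1}\rho\,\frac pq,\ (\sigma'\sigma)^{-1}\frac\lambda q\Big).$$
Expanding the Kullback–Leibler divergence gives, for $\pi\in\mathcal P(x)$,
$$p\,b(\pi)+\tfrac q2a(\pi)^2+\lambda\mathcal E(\pi)=H(x,p,q)+\lambda\,\mathrm{KL}(\pi\,\|\,\Gamma_{x,p,q}). \tag{6}$$
This identifies a candidate policy, provided that $V$ is smooth with $V_{xx}>0$ and that the resulting wealth stays in $I$. The main theorem establishes these facts without an explicit formula for $V$.

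**Theorem 1.** *Let $\lambda>0$ and $w\in\mathbb R$.*

*(i) The optimal value function belongs to $C^{1,2}([0,T)\times I)\cap C^0([0,T]\times I)$ and solves (5). It satisfies*
$$V_{xx}\ \ge\ \max\Big\{2e^{-\theta^2(T-t)},\ \frac{V_x^2}{3\lambda d(T-t)+2(x-w)^2}\Big\}. \tag{7}$$

*(ii) There is a unique optimal control, and it is generated by the feedback policy*
$$\boldsymbol\pi^*(u;t,x,w)=\mathcal N_{K(x)}\Big(u\,\Big|-\sigma^{-1}\rho\,\frac{V_x(t,x;w)}{V_{xx}(t,x;w)},\ (\sigma'\sigma)^{-1}\frac{\lambda}{V_{xx}(t,x;w)}\Big). \tag{8}$$
*Every admissible $\pi$ satisfies*
$$J(\pi)-V(0,x_0;w)\ \ge\ \lambda\,\mathbb E\int_0^T\mathrm{KL}\big(\pi_t\,\|\,\boldsymbol\pi^*(\cdot;t,X^\pi_t,w)\big)dt. \tag{9}$$

*(iii) The optimal wealth is the unique strong solution of*
$$dX^*_t=b(\pi^*_t)\,dt+a(\pi^*_t)\,dB_t,\qquad \pi_t^*=\boldsymbol\pi^*(\cdot;t,X_t^*,w),\quad X^*_0=x_0. \tag{10}$$
*Almost surely, $X_t^*$ lies in the open interval $I$ for all $t\in[0,T]$, including $t=T$.*

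*(iv) If $\rho\neq0$, then $w\mapsto\mathbb E[X_T^*]$ is a strictly increasing, $1$-Lipschitz bijection from $\mathbb R$ onto $(z_-,z_+)$. Hence every target $z\in(z_-,z_+)$ has exactly one Lagrange multiplier.*

**Proof.** See Appendix C.2. ∎

Without constraints, (8) is the Gaussian policy of [22] and the first bound in (7) is an equality. So the covariance found there bounds the covariance parameter of (8) under every constraint considered here. (For $d>1$, two constants in [22, Theorem 1] need correcting: $\pi\lambda$ inside the logarithm should be $(\pi\lambda)^d$, and $\lambda/2$ in the wealth equation should be $\lambda d/2$.)

The last assertion of (iii) fails at zero temperature. Under bankruptcy prohibition, with $\rho\ne0$ and $z>x_0$, the classical optimal terminal wealth is a put payoff on the lognormal state price density [4]. It therefore vanishes with positive probability. The exploratory investor has the same access to unbounded leverage, and is ruined with probability zero.

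Neither joint convexity nor the cash condition can simply be omitted. Take $d=\sigma=1$ and $\rho=0$.

- For $\mathcal C=(0,\infty)\times(1,2)$ the volatility is bounded below, so there is no admissible control.
- For $K(x)=\{|u|<\varepsilon e^{\cos x}\}$ every section is convex. As $\varepsilon\to0$, wealth freezes uniformly over controls, and $V(0,x;w)+(w-z)^2+\lambda T\ln(2\varepsilon)\to(x-w)^2-\lambda T\cos x$. Hence $V$ is not convex when $\lambda T>2$ and $\varepsilon$ is small.

We next compare the exploratory and classical solutions. For this we split the noise of $X^*$ into market noise $W$ and independent exploration noise, as in Appendix A, and drive (1) by the same $W$.

**Theorem 2.** *Problem (2) has a unique solution $(\bar x,\bar u)$. Put*
$$\Delta=\mathbb E[(X_T^*-w)^2]-\mathbb E[(\bar x_T-w)^2],\qquad D=\mathbb E[(X_T^*-\bar x_T)^2].$$
*Then*
$$D\le\Delta\le\lambda dT-D,\qquad \mathbb E\int_0^T\!\!\int|\sigma(u-\bar u_t)|^2\pi^*_t(u)\,du\,dt\le e^{2\theta^2T}\lambda dT, \tag{11}$$
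*and $|V-V^{\rm cl}|(0,x_0;w)\le\lambda dT\ln(1/\lambda)+O(\lambda)$ as $\lambda\to0$. The resulting bounds $\Delta\le\lambda dT$ and $D\le\lambda dT/2$ have the best possible constants for every $d$ and $T$.*

*If $w$ is the multiplier of a target $z$, then (11) also holds with $(\bar x,\bar u)$ the classical minimum-variance solution with mean $z$. In that case $\Delta=\operatorname{Var}[X^*_T]-\operatorname{Var}[\bar x_T]$.*

**Proof.** See Appendix C.3. ∎

Without constraints $\Delta=\lambda dT/2$, as computed in [24] for $d=1$. Constraints can therefore at most double the cost of exploration.

## 4 Exploration near a Wealth Floor

Suppose that $\ell=\inf I$ is finite. By convexity, the sets $K(x)/(x-\ell)$ increase as $x\downarrow\ell$. Their union $K_\ell$ is the set of feasible weights relative to the cushion $x-\ell$. It equals $\mathbb R^d$ under bankruptcy prohibition, and $\{\sum_i|v^i|<\Lambda\}$ under a leverage cap.

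**Theorem 3.** *Fix $t<T$ and let $x\downarrow\ell$. Then $V(t,x;w)+\lambda d(T-t)\ln(x-\ell)$ has a finite limit, and*
$$(x-\ell)V_x\to-\lambda d(T-t),\qquad (x-\ell)^2V_{xx}\to\lambda d(T-t).$$
*If $u$ is drawn from $\boldsymbol\pi^*(\cdot;t,x,w)$, the law of $u/(x-\ell)$ converges in total variation to*
$$\mathcal N_{K_\ell}\Big(\cdot\,\Big|\ \sigma^{-1}\rho,\ \frac{(\sigma'\sigma)^{-1}}{d\,(T-t)}\Big). \tag{12}$$

**Proof.** See Appendix C.4. ∎

The vector $\sigma^{-1}\rho$ is the growth-optimal, or Kelly, portfolio. The limit (12) involves neither $w$ nor $\lambda$.

In [22] the optimal variance is proportional to $\lambda$, independent of wealth and decreasing in time. Under bankruptcy prohibition, (8) is still an untruncated Gaussian, but its covariance at low wealth is asymptotic to $x^2(\sigma'\sigma)^{-1}/(d(T-t))$. All three properties fail. The policy parametrization of [22] therefore cannot represent the optimum once solvency is required.

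## 5 Related Work

The classical MV problem was solved under no-shorting in [17], under bankruptcy prohibition in [4], and under bankruptcy prohibition with cone constraints in [16]. The unconstrained exploratory problem has been extended to jumps [2], regime switching [7] and equilibrium strategies [8]. A learning algorithm with a regret bound is given in [11].

The closest work with constraints on sampled actions is that of Chau, Nguyen and Nguyen [6]. For one risky asset whose weight lies in an interval, they derive truncated Gaussian policies and closed forms for logarithmic and quadratic utility. Nguyen and Nkuize [21] treat constrained investment under stochastic volatility. Wang and Zhang [25] prove a verification theorem for an equilibrium log-return criterion, assuming a smooth solution. The truncated Gaussian form of the pointwise minimizer in (6) is thus known. To our knowledge, Theorems 1–3 are the first results for the entropy-regularized MV problem with state constraints or general joint constraints. The regularity theory for exploratory HJB equations in [10] assumes nondegenerate volatility, which fails when cash is feasible.

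Several ideas in the proofs have earlier sources.

- The splitting of market and exploration noise follows [8, 2].
- Convexity comes from McCann's displacement convexity [19]. Inequality (C.3) is a form of its dimensional refinement [9].
- The second bound in (7) is a dynamic analogue of the entropic barrier inequality of Bubeck and Eldan [5].
- The bound $\Delta\le\lambda dT$ parallels the bound of Kalai and Vempala [12] for Boltzmann distributions on convex bodies.
- The time-scaling estimate is in the spirit of Bénilan and Crandall [3], and differencing in time is a classical device for parabolic equations in one space variable [13].
- A martingale condition related to the one in Step 5 of Appendix C.2 appears in [1].

## 6 Conclusions

We extended the optimality theorem for exploratory MV allocation to joint convex constraints on wealth and portfolio. The optimal policy is a truncated Gaussian, it avoids ruin through maturity, and it costs at most $\lambda dT$. We do not obtain a closed form for the value function, but its behavior at a wealth floor is explicit. Our proof uses constant market coefficients. Random coefficients, and learning algorithms built on (8) and (12), are left for future work.

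## A Controlled Wealth Dynamics

We use a version of (3) that is linear in the controls. A *system* on $[0,\tau]$ consists of a filtered probability space with the usual conditions, a $(d+1)$-dimensional Brownian motion $(W,W^0)$, an initial value $X_0\in L^2(\mathcal F_0)$, and square-integrable progressive processes $m_t\in\mathbb R^d$ and $c_t\in\mathbb R$. Its state is
$$dX_t=\sigma m_t\cdot(\rho\,dt+dW_t)+c_t\,dW^0_t. \tag{A.1}$$
We write $b=\rho'\sigma m$ and $a=(|\sigma m|^2+c^2)^{1/2}$, so $|b|\le\theta a$. A classical strategy is a system with $c=0$. Linear combinations of systems on one space are systems.

**Representation.** Suppose that $(m,c)$ is given and $dX=b\,dt+dM$, where $M$ is a continuous martingale with $d\langle M\rangle=a^2dt$. Adjoin an independent $(d+1)$-dimensional Brownian motion $\widetilde W$. Put $e=(\sigma m,c)/a$, with $e$ and $e/a$ read as zero where $a=0$. By Lévy's characterization,
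$$d(W,W^0)=(e/a)\,dM+(\mathrm{Id}-ee')\,d\widetilde W$$
defines a Brownian motion, and (A.1) holds. In particular, (3) is a system with
$$m_t=m(\pi_t):=\int u\,\pi_t(u)du,\qquad c_t=c(\pi_t):=\Big(\int|\sigma(u-m_t)|^2\pi_t(u)du\Big)^{1/2}.$$

**Projection.** Brownian increments after time $t$ are independent of $\mathcal F_t$. Conditioning $(X,m,c)$ on the path of $(W,W^0)$ therefore gives a system adapted to $(W,W^0)$ and started at $\mathbb E X_0$. This is immediate for simple integrands and follows in general by the Itô isometry. Conditioning on $W$ alone gives in the same way a solution of (1). Projected systems can all be realized on one Wiener space.

**Estimates.** The drift of $X^2$ is $2Xb+a^2$. It is at least $-\theta^2X^2$, and also at least $a^2/2-2\theta^2X^2$. Itô's formula for $e^{\theta^2t}X_t^2$ and $e^{2\theta^2t}X_t^2$ gives, for stopping times $\eta\le\tau$,
$$\mathbb EX_\tau^2\ge e^{-\theta^2\tau}\,\mathbb EX_0^2,\qquad \mathbb E\int_0^\eta a_t^2\,dt\le2e^{2\theta^2\tau}\,\mathbb EX_\eta^2. \tag{A.2}$$
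These estimates also apply to $X-w$ and to differences of systems.

## B Value Functions and Admissible Control Distributions

Fix any filtered probability space with the usual conditions that carries $B$. A control $\pi$ is *admissible* from $(t,x)$ if:

1. $\pi_s(u)$ is jointly measurable for the progressive and Borel $\sigma$-fields;
2. $\mathbb E\int_t^T(a(\pi_s)^2+|\mathcal E(\pi_s)|)\,ds<\infty$;
3. $\pi_s\in\mathcal P(X_s^\pi)$ almost everywhere, where $X^\pi$ follows (3) from $X_t^\pi=x$.

The optimal value function $V(t,x;w)$ is the infimum of (4) over these controls, with the time integral taken over $[t,T]$.

We compare $V$ with an auxiliary value function. Let $L$ be the lower semicontinuous hull of
$$L_0(x,m,c)=\inf\{\lambda\mathcal E(\pi):\ \pi\in\mathcal P(x),\ m(\pi)=m,\ c(\pi)\le c\},\qquad\inf\emptyset=\infty .$$
The *cost* of a system on $[0,\tau]$ is
$$\mathcal J=\mathbb E\Big[\int_0^\tau L(X_t,m_t,c_t)\,dt+(X_\tau-w)^2\Big].$$
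By (C.2) below, the negative part of the running cost is integrable. Let $U(\tau,x)$ be the infimum of $\mathcal J$ over systems with $X_0=x$. The representation in Appendix A gives
$$V(t,x;w)+(w-z)^2\ \ge\ U(T-t,x). \tag{B.1}$$
We will prove that $U$ is smooth, and then that (B.1) is an equality.

## C Proofs

Put $\kappa=\lambda d$. Constants $C$ may change from line to line and are uniform for horizons in a bounded set. Besides standard stochastic calculus, we use three published results.

**(Q1) Displacement convexity** [19]. Let $Y_0,Y_1$ have densities $\pi_0,\pi_1$ with finite second moment and entropy, and couple them so as to maximize $\mathbb E[Y_0\cdot Y_1]$. Then for $\beta\in(0,1)$, the vector $\beta Y_0+(1-\beta)Y_1$ has a density $\pi$ with $\mathcal E(\pi)\le\beta\mathcal E(\pi_0)+(1-\beta)\mathcal E(\pi_1)$.

**(Q2) Krylov–Safonov estimate** [14], [18, Ch. VII]. Let $v,v_\tau,v_x,v_{xx}\in L^\infty(Q)$ on an open rectangle $Q$. Suppose $v_\tau=A_2v_{xx}+A_1v_x$ almost everywhere, with measurable coefficients satisfying $1/N\le A_2\le N$ and $|A_1|\le N$. Then on each compact $Q'\subset Q$, a Hölder norm of $v$ is at most $C\sup_Q|v|$. The exponent and $C$ depend only on $N,Q,Q'$.

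**(Q3) Interior Schauder estimate** [18, Ch. IV]. If in addition $A_1,A_2\in C^{\alpha/2,\alpha}$ and $v\in C^{1+\alpha/2,2+\alpha}$, then the $C^{1+\alpha/2,2+\alpha}(Q')$ norm of $v$ is at most $C\sup_Q|v|$. Here $C$ also depends on $\alpha$ and on the Hölder norms of the coefficients.

### C.1 Preliminary lemmas

The Hamiltonian without constraints is
$$H^0(p,q)=-\frac{\theta^2p^2}{2q}+\frac\kappa2\ln q+H^0(0,1).$$
Clearly $H\ge H^0$. For $x\notin I$ we set $H=H^0$.

**Lemma 1.** *On $I\times\mathbb R\times(0,\infty)$, the functions $H$, $H_p=b(\Gamma)$ and $H_q=a(\Gamma)^2/2>0$ are locally Lipschitz, where $\Gamma=\Gamma_{x,p,q}$. Moreover,*
$$\sqrt q\,a(\Gamma)\le\sqrt\kappa+\theta|p|/\sqrt q. \tag{C.1}$$

**Proof.** The formulas for $H_p$ and $H_q$ follow by differentiating under the integral. Let $x,y$ be at distance at least $r$ from $\mathbb R\setminus I$, and put $\gamma=r/(r+|x-y|)$. Then $y=\gamma x+(1-\gamma)y'$ for some $y'\in\bar I$. Assumption 1 gives $\gamma K(x)\subset K(x)\cap K(y)$. Hence, for $\varepsilon>0$,
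$$\int_{K(x)\setminus K(y)}e^{-\varepsilon|u|^2}du\le\int_{K(x)}\big(e^{-\varepsilon|u|^2}-\gamma^de^{-\varepsilon\gamma^2|u|^2}\big)du\le\frac{d\,|x-y|}r\int_{\mathbb R^d}e^{-\varepsilon|u|^2}du .$$
The same holds with $x$ and $y$ exchanged. Thus $Z=e^{-H/\lambda}$ and its $(p,q)$-derivatives are locally Lipschitz, with constants that depend on $\mathcal C$ only through $r$. Since $Z>0$, the first claim follows.

For $\gamma\in(0,1]$, the image of $\Gamma$ under $u\mapsto\gamma u$ lies in $\mathcal P(x)$. By (6), the function $\gamma pb(\Gamma)+\frac q2\gamma^2a(\Gamma)^2-\kappa\ln\gamma$ is smallest at $\gamma=1$. Differentiating gives $qa(\Gamma)^2\le\kappa+\theta|p|a(\Gamma)$, which implies (C.1). ∎

**Lemma 2.** *We have $L(x,m,c)=\infty$ unless $(x,m)\in\overline{\mathcal C}$ and $c\ge0$. For $q>0$,*
$$L(x,m,c)+pb+\tfrac q2a^2\ge H(x,p,q). \tag{C.2}$$
*For $\zeta_0,\zeta_1\in\mathbb R^{d+2}$ and $\beta,\gamma\in(0,1)$,*
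$$L(\gamma\zeta_0+(1-\gamma)\zeta_1)\le\beta L(\zeta_0)+(1-\beta)L(\zeta_1)+\kappa\Big(\beta\ln\frac\beta\gamma+(1-\beta)\ln\frac{1-\beta}{1-\gamma}\Big). \tag{C.3}$$
*In particular, $L$ is convex. For $(y,v)\in\overline{\mathcal C}$, $\gamma\in(0,1]$ and $e\ge0$,*
$$L\big(\gamma x+(1-\gamma)y,\ \gamma m+(1-\gamma)v,\ \gamma c+e\big)\le L(x,m,c)-\kappa\ln\gamma. \tag{C.4}$$

**Proof.** The function $H(\cdot,p,q)$ is lower semicontinuous on $\mathbb R$, so every assertion passes from $L_0$ to its hull. For $L_0$, the first assertion follows from convexity of $\mathcal C$, and (C.2) follows from (6).

For (C.3), take $\pi_i\in\mathcal P(x_i)$ and couple $Y_0,Y_1$ as in (Q1). The vector
$$\gamma Y_0+(1-\gamma)Y_1=\beta\Big(\frac\gamma\beta Y_0\Big)+(1-\beta)\Big(\frac{1-\gamma}{1-\beta}Y_1\Big)$$
lies in $K(\gamma x_0+(1-\gamma)x_1)$. Its mean is $\gamma m(\pi_0)+(1-\gamma)m(\pi_1)$. By Minkowski's inequality, its $c$-value is at most $\gamma c(\pi_0)+(1-\gamma)c(\pi_1)$. Positive dilations preserve optimality of the coupling, and dilation by $r$ changes $\mathcal E$ by $-d\ln r$. Applying (Q1) to the dilated pair gives (C.3).

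For (C.4), use the law of $\gamma Y+(1-\gamma)v$ with $Y\sim\pi\in\mathcal P(x)$. It is supported in the required section because $\gamma\mathcal C+(1-\gamma)\overline{\mathcal C}\subset\mathcal C$. ∎

A system of finite cost stays in $\bar I$. By Jensen's inequality, projection on $(W,W^0)$ does not increase the cost. For two systems on one space, convexity of $L$ gives
$$\mathcal J(\gamma X+(1-\gamma)Y)\le\gamma\mathcal J(X)+(1-\gamma)\mathcal J(Y)-\gamma(1-\gamma)\,\mathbb E(X_\tau-Y_\tau)^2. \tag{C.5}$$

**Lemma 3.** *(a) We have $U(\tau,x)\ge e^{-\theta^2\tau}(x-w)^2-C\tau$. If $\ell$ is a finite endpoint of $I$, then*
$$U(\tau,x)\ge e^{-\theta^2\tau}(x-w)^2+\kappa\tau\ln\frac{\sqrt\tau}{|x-\ell|}-C\tau. \tag{C.6}$$

*(b) The function $U(\tau,x)-e^{-\theta^2\tau}x^2$ is convex in $x$.*

*(c) $U$ is locally bounded on $(0,\infty)\times I$, and $U(\tau,x)\to(x-w)^2$ locally uniformly on $I$ as $\tau\downarrow0$.*

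*(d) For $x\in I$, the function $U(\tau,x)/\tau-\kappa\ln\tau$ is nonincreasing in $\tau$.*

**Proof.** (a) For $k>0$ and $y\in\mathbb R$, the function
$$\phi^{k,y}(\tau,x)=ke^{-\theta^2\tau}(x-y)^2+\int_0^\tau H^0(0,2ke^{-\theta^2r})\,dr$$
solves $\phi_\tau=H^0(\phi_x,\phi_{xx})$. Apply Itô's formula to $\phi(\tau-t,X_t)$ and use (C.2). The stochastic integral is a martingale by the Burkholder–Davis–Gundy inequality, since $\phi_x$ grows linearly. Thus every system from $x$ satisfies
$$\mathbb E\Big[\int_0^\tau L\,dt+k(X_\tau-y)^2\Big]\ge\phi^{k,y}(\tau,x). \tag{C.7}$$
The choice $k=1$, $y=w$ gives the first bound.

For (C.6), put $\delta(x)=|x-\ell|+\varepsilon$, which is affine on $\bar I$, and take
$$\phi=e^{-\theta^2\tau}(x-w)^2-\kappa\tau\ln\delta(x)+\int_0^\tau\big(H^0(0,\kappa r)-\tfrac12\theta^2\kappa r\big)dr .$$
Then $\phi_{xx}\ge\kappa\tau/\delta^2$. By Cauchy–Schwarz, $\phi_x^2/\phi_{xx}\le2e^{-\theta^2\tau}(x-w)^2+\kappa\tau$. Hence $\phi_\tau\le H^0(\phi_x,\phi_{xx})$, and the same argument gives $U\ge\phi$. The integral equals $\frac\kappa2\tau\ln\tau+O(\tau)$. Now let $\varepsilon\downarrow0$.

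(b) Project nearly optimal systems from two initial points onto one Wiener space. Apply (C.5), and apply the first estimate of (A.2) to their difference.

(c) Fix $x\in I$ and $\pi\in\mathcal P(x)$ with compact support in $K(x)$. Take $r>0$ so small that $[x-r,x+r]\times\operatorname{supp}\pi\subset\mathcal C$, and let $\chi(y)=(1-(y-x)^2/r^2)^+$. Define the *confined system* from $x$ by
$$(m_t,c_t)=\chi(X_t)\,(m(\pi),c(\pi)).$$
Its coefficients are Lipschitz. By Itô's formula, $\ln\chi(X_t)$ starts at $0$ and has bounded drift and volatility. So $X$ stays in $(x-r,x+r)$, and $-\mathbb E\ln\chi(X_t)\le Ct$. By (C.4) with $(y,v)=(X_t,0)$,
$$\mathbb E\int_0^hL\,dt\le\lambda\mathcal E(\pi)h+Ch^2. \tag{C.8}$$
Hence $U(\tau,x)\le(x-w)^2+C_x\tau$. Together with (a) and convexity, this proves (c).

(d) Take a system of finite cost on $[0,\tau]$ and $\gamma\in(0,1)$. The slowed process $\tilde X_t=X_{\gamma t}$ on $[0,\tau/\gamma]$ has drift $\gamma b_{\gamma t}$ and variance rate $\gamma a_{\gamma t}^2$. By Appendix A, it is a system with
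$$\tilde m_t=\gamma m_{\gamma t},\qquad \tilde c_t=\big(\gamma c_{\gamma t}^2+\gamma(1-\gamma)|\sigma m_{\gamma t}|^2\big)^{1/2}\ge\gamma c_{\gamma t}.$$
Apply (C.4) with $(y,v)=(X_{\gamma t},0)$. Since the terminal cost is nonnegative, we get $U(\tau/\gamma,x)\le\gamma^{-1}\big(U(\tau,x)-\kappa\tau\ln\gamma\big)$. This is (d). ∎

By Lemma 3, $U(\tau,\cdot):\mathbb R\to(-\infty,\infty]$ is continuous, bounded below, and finite exactly on $I$.

**Lemma 4.** *Every system of finite cost on $[0,h+\tau]$ satisfies*
$$\mathbb E\Big[\int_h^{h+\tau}L\,dt+(X_{h+\tau}-w)^2\,\Big|\,\mathcal F_h\Big]\ge U(\tau,X_h). \tag{C.9}$$
*Every confined system from $x$ satisfies*
$$U(h+\tau,x)\le\mathbb E\Big[\int_0^hL\,dt+U(\tau,X_h)\Big]. \tag{C.10}$$

**Proof.** Let $R$ be the random variable inside the conditional expectation. For $A\in\mathcal F_h$ of positive probability, the shifted processes form a system under $\mathbb P(\cdot|A)$. Projection gives $\mathbb E[R|A]\ge U(\tau,\mathbb E[X_h|A])$. Apply this to the sets $A\cap\{j/n\le X_h<(j+1)/n\}$ and sum over $j\in\mathbb Z$. We obtain $\mathbb E[R1_A]\ge\mathbb E[U(\tau,Y_n)1_A]$ with $|Y_n-X_h|\le1/n$. Fatou's lemma yields (C.9).

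For (C.10), take a finite grid of $[x-r,x+r]$. From each grid point, run a projected $\varepsilon$-optimal system on the Brownian increments after $h$. Continue the confined system by the convex combination of the two systems whose starting points bracket $X_h$, with weights that reproduce $X_h$. The weights are independent of those increments. By convexity, the conditional remaining cost is at most $\varepsilon$ plus the piecewise linear interpolant of $U(\tau,\cdot)$ at $X_h$. Let $\varepsilon$ and the mesh tend to zero. ∎

**Lemma 5.** *Let $\tau>0$, $x\in I$, $q>0$, and $P(y)=U(\tau,x)+p(y-x)+\frac q2(y-x)^2$. Put $D^h=(U(\tau+h,x)-U(\tau,x))/h$.*

*(a) If $U(\tau,\cdot)\le P$ near $x$, then $\limsup_{h\downarrow0}D^h\le H(x,p,q)$.*

*(b) If $U(\tau,\cdot)\ge P$ near $x$, then $\liminf_{h\downarrow0}D^h\ge H(x,p,q)$.*

**Proof.** (a) Use a confined system with small $r$. By (C.8), (C.10) and Itô's formula for $P$,
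$$\limsup_{h\downarrow0}D^h\le pb(\pi)+\tfrac q2a(\pi)^2+\lambda\mathcal E(\pi).$$
Let $\pi$ be $\Gamma_{x,p,q}$ conditioned on compact sets that exhaust $K(x)$, and use (6).

(b) Write $f=U(\tau,\cdot)$, $k=e^{-\theta^2\tau}$ and $k'=\min(k,q)$. The number $p$ is a subgradient of $f$ at $x$. By Lemma 3(b), $f(y)\ge f(x)+p(y-x)+k(y-x)^2$ on $\mathbb R$.

Choose $\psi\in C^2(\mathbb R)$ that agrees with $P$ to second order at $x$, with $k'\le\psi''\le q$ everywhere and $\psi''=k'$ outside $(x-\delta,x+\delta)$. Then $\psi\le P$, and
$$\psi(y)\le f(x)+p(y-x)+q\delta|y-x|+\tfrac k2(y-x)^2.$$
For small $\delta$, these two bounds give $\psi\le f$ on all of $\mathbb R$.

Fix $\varepsilon\in(0,k')$ and put $g(y)=H(y,\psi'(y),\psi''(y)-\varepsilon)$. This function is continuous at $x$, and $H\ge H^0$ bounds it below by $-C(1+y^2)$. So $g(y)\ge g(x)-\varepsilon-C_\varepsilon(y-x)^2$ for all $y$. By (C.9), Itô's formula and (C.2), any system from $x$ on $[0,h+\tau]$ costs at least
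$$f(x)+\mathbb E\int_0^h\Big(g(x)-\varepsilon-C_\varepsilon(X_t-x)^2+\frac\varepsilon2a_t^2\Big)dt .$$
For $t\le h$ we have $\mathbb E(X_t-x)^2\le2(1+\theta^2h)\,\mathbb E\int_0^ha_s^2ds$. The last two terms thus make a nonnegative contribution for small $h$, uniformly over systems. Hence $\liminf D^h\ge H(x,p,q-\varepsilon)-\varepsilon$. Let $\varepsilon\downarrow0$. ∎

### C.2 Proof of Theorem 1

**Step 1: derivative bounds.** Work in an open rectangle $Q$ with compact closure in $(0,\infty)\times I$. By Lemma 3, $U$ and its subgradients in $x$ are bounded there, and $D^h\le C$.

For the opposite bound, let $p$ be a subgradient at $(\tau,x)$, and put $k=e^{-\theta^2\tau}$ and $y=x-p/(2k)$. Then
$$U(\tau,\cdot)\ge U(\tau,x)-\frac{p^2}{4k}+k(\cdot-y)^2.$$
By (C.9) and (C.7), $U(\tau+h,x)\ge U(\tau,x)-p^2/(4k)+\phi^{k,y}(h,x)\ge U(\tau,x)-Ch$. So $U$ is Lipschitz on $Q$.

Suppose that a parabola with second derivative $q>0$ touches $U(\tau,\cdot)$ locally from below at a point of $Q$. Its slope $p$ is bounded, and Lemma 5(b) gives $H^0(p,q)\le C$. Because of the term $\frac\kappa2\ln q$, this forces $q\le\bar q$ for a constant $\bar q=\bar q(Q)>0$.

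It follows that $U(\tau,x)-\bar qx^2/2$ is concave in $x$ on $Q$. Otherwise it would lie strictly below a chord somewhere in an interval $[x_1,x_2]$. After subtracting the chord and adding $\varepsilon(x-x_1)(x_2-x)$ with small $\varepsilon$, it would have an interior minimum. This would give a touching parabola with $q=\bar q+2\varepsilon$.

Therefore $2e^{-\theta^2\tau}\le U_{xx}\le\bar q$. At almost every point, $U$ is differentiable in $\tau$ and twice differentiable in $x$. At such points, Lemma 5 with $q=U_{xx}\pm\varepsilon$ gives
$$U_\tau=H(x,U_x,U_{xx}). \tag{C.11}$$

**Step 2: classical regularity.** Comparing $U_x$ with difference quotients of step $r$ gives
$$|U_x(\tau,x)-U_x(\tau',x)|\le C|\tau-\tau'|/r+\bar qr.$$
So $U_x$ is locally Hölder continuous. Subtract (C.11) at times $\tau+h$ and $\tau$. The uniformly bounded functions $D^h$ then satisfy
$$D^h_\tau=A_2^hD^h_{xx}+A_1^hD^h_x\quad\text{a.e.},$$
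where $A_2^h$ and $A_1^h$ are the averages of $H_q$ and $H_p$ along the segment joining the two values of $(U_x,U_{xx})$. By Step 1 and Lemma 1, (Q2) applies uniformly in $h$. Thus $U_\tau$ is locally Hölder continuous.

Since $H_q$ is bounded below on the relevant compact set, (C.11) gives, for points $\mathsf p=(\tau,x)$ and $\mathsf p'=(\tau',x')$ outside a null set,
$$|U_{xx}(\mathsf p)-U_{xx}(\mathsf p')|\le C\big(|U_\tau(\mathsf p)-U_\tau(\mathsf p')|+|U_x(\mathsf p)-U_x(\mathsf p')|+|x-x'|\big). \tag{C.12}$$
Hence $U_{xx}$ is locally Hölder continuous, $U\in C^{1,2}$, and (C.11) holds everywhere. For later use, note that this interior Hölder bound depends only on:

- the rectangles, and bounds for $|U_\tau|$, $|U_x|$, $U_{xx}$ and $1/U_{xx}$ on $Q$;
- the Lipschitz constant of $H$ and a positive lower bound for $H_q$ on the corresponding compact set.

The coefficients $A_i^h$ are now uniformly Hölder continuous. By (Q3) and the Arzelà–Ascoli theorem, $U_\tau\in C^{1,2}$ and
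$$(U_\tau)_\tau=H_q\,(U_\tau)_{xx}+H_p\,(U_\tau)_x. \tag{C.13}$$
By (C.12), $U_{xx}$ is locally Lipschitz in $x$. By Lemma 1, so are the drift $H_p$ and the volatility $\sqrt{2H_q}$ of the feedback $\Gamma_{x,U_x,U_{xx}}$.

**Step 3: verification.** We start at time $0$, since other initial times only change the horizon. Let $\Gamma_t$ denote this feedback evaluated at $(T-t,X_t)$. Choose bounded open intervals $I_n\uparrow I$ with $x_0\in I_n$ and $\bar I_n\subset I$, and put
$$\eta_n=\inf\{t:X_t\notin I_n\}\wedge(T-T/n),\qquad\eta=\lim_n\eta_n.$$
We treat two cases together. Either $(X,\pi)$ is an admissible pair, or it is the solution of the feedback equation $\pi_t=\Gamma_t$. By Step 2, the latter exists as a strong solution and is pathwise unique up to each $\eta_n$. Itô's formula, (6) and (C.11) give
$$G_n:=\mathbb E\Big[\lambda\int_0^{\eta_n}\mathcal E(\pi_t)dt+U(T-\eta_n,X_{\eta_n})\Big]=U(T,x_0)+\lambda\,\mathbb E\int_0^{\eta_n}\mathrm{KL}(\pi_t\|\Gamma_t)dt. \tag{C.14}$$

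In the feedback case, $G_n=U(T,x_0)$. In the admissible case, consider the right-continuous martingale closed by $\lambda\int_0^T\mathcal E(\pi_t)dt+(X_T-w)^2$. By (C.9), it dominates $\lambda\int_0^t\mathcal E(\pi_s)ds+U(T-t,X_t)$ at rational times, and hence at $\eta_n$ by right-continuity. Optional stopping gives $G_n\le J(\pi)+(w-z)^2$. In both cases $\sup_nG_n<\infty$.

By (6), $\lambda\mathcal E(\pi)\ge H^0(0,2\varepsilon)-\varepsilon a(\pi)^2$ for every $\varepsilon>0$. By (A.2) and Lemma 3(a),
$$\mathbb E\int_0^{\eta_n}a_t^2dt\le C\,\mathbb E\,U(T-\eta_n,X_{\eta_n})+C.$$
Taking $\varepsilon$ small, we deduce
$$\sup_n\mathbb E\,U(T-\eta_n,X_{\eta_n})<\infty,\qquad\mathbb E\int_0^\eta a_t^2dt<\infty .$$
So $X_{\eta_n}$ converges almost surely to a finite limit. On $\{\eta<T\}$ this limit is an endpoint of $I$, and $U(T-\eta_n,X_{\eta_n})\to\infty$ by (C.6). Fatou's lemma forces $\eta=T$ almost surely.

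In the feedback case, the negative part of $\mathcal E(\pi_t)$ is now integrable on $[0,T]$. Let $n\to\infty$ in (C.14), using Lemma 3(a) and Fatou's lemma. This shows that the feedback control is admissible and that $J(\pi)+(w-z)^2\le U(T,x_0)$. Hence (B.1) is an equality, the feedback is (8), and its system attains $U(T,x_0)$.

In the admissible case, letting $n\to\infty$ gives (9). An optimal control must therefore solve (10), so it is unique. This proves (ii). It also proves (i) and (iii), except for the second bound in (7) and the claim $X_T^*\in I$.

**Step 4: the second curvature bound.** Let $X$ be any system attaining $U(\tau,x)$. Let $u$ be a feasible classical strategy from $x$, driven by the same $W$. By (C.4), the system $\gamma(X,m,c)+(1-\gamma)(x^u,u,0)$ costs at most
$$\mathbb E\int_0^\tau L(X_t,m_t,c_t)dt-\kappa\tau\ln\gamma+\mathbb E\big(\gamma X_\tau+(1-\gamma)x^u_\tau-w\big)^2.$$
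By optimality, this expression is smallest on $(0,1]$ at $\gamma=1$. Differentiating gives $2\mathbb E[(X_\tau-w)(X_\tau-x_\tau^u)]\le\kappa\tau$, that is,
$$\mathbb E(X_\tau-w)^2+\mathbb E(X_\tau-x^u_\tau)^2\le\mathbb E(x^u_\tau-w)^2+\kappa\tau. \tag{C.15}$$
The choice $u=0$ yields
$$\mathbb E(X_\tau-w)^2\le(x-w)^2+\kappa\tau. \tag{C.16}$$

Now project optimal systems $X^\pm$ from $x\pm h$ onto one space. They remain optimal. Apply (C.3) to their average, with $\gamma=\frac12$ and $\beta=\frac12+\delta$. For the terminal cost, put $A_\pm=X^\pm_\tau-w$ and note that
$$\Big(\frac{A_++A_-}2\Big)^2-\beta A_+^2-(1-\beta)A_-^2=-\frac{(A_+-A_-)^2}4-\delta(A_+^2-A_-^2)\le2\delta^2(A_+^2+A_-^2).$$
We obtain
$$U(\tau,x)\le\beta U(\tau,x+h)+(1-\beta)U(\tau,x-h)+\kappa\tau\big(2\delta^2+O(\delta^4)\big)+2\delta^2\,\mathbb E[A_+^2+A_-^2].$$
Put $\delta=rh/2$ with $r\in\mathbb R$, use (C.16), divide by $h^2/2$, and let $h\to0$. This gives
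$$0\le U_{xx}+2rU_x+r^2\big(3\kappa\tau+2(x-w)^2\big)\qquad\text{for all }r\in\mathbb R.$$
Minimizing over $r$ completes the proof of (7).

**Step 5: no ruin at maturity.** By (7) and (C.1), the optimal policy satisfies
$$U_x^2/U_{xx}+U_{xx}a^2+|U_xb|+a^2+b^2\le C(1+x^2)$$
on all of $(0,T]\times I$. From $U_\tau=H\ge H^0$ and from (6), we get
$$U_\tau\ge-C(1+x^2),\qquad\lambda\mathcal E(\boldsymbol\pi^*)\le U_\tau+C(1+x^2). \tag{C.17}$$
Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. Gronwall's inequality gives $\mathbb E_t(X_s^*)^2\le C(1+(X_t^*)^2)$ for $s\ge t$.

By (C.13), $N_t=U_\tau(T-t,X^*_t)$ is a local martingale on $[0,T)$. By (C.17), it is bounded below by the integrable variable $-C(1+\sup_t(X^*_t)^2)$. So it is a supermartingale, and it has a finite limit almost surely as $t\uparrow T$.

Integrate the second inequality of (C.17) along $X^*$, and use $\mathbb EN_t\le N_0$ and (C.16). The argument applies to every horizon $\tau\le T$ and initial point $x\in I$, and gives
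$$U(\tau,x)\le\tau U_\tau(\tau,x)+(x-w)^2+C\tau(1+x^2).$$
Let $\ell$ be a finite endpoint of $I$. Comparing with (C.6), we find
$$U_\tau(\tau,x)\ge\kappa\ln\frac{\sqrt\tau}{|x-\ell|}-C(1+x^2). \tag{C.18}$$
Put $Y_t=|X^*_t-\ell|$, an affine function of $X_t^*$. Since $N_t$ has a finite limit, (C.18) implies
$$\liminf_{t\uparrow T}\frac{Y_t}{\sqrt{T-t}}>0\quad\text{a.s.} \tag{C.19}$$

On the other hand, linear growth of $a$ and $b$ gives, with $\Theta=C(1+\sup_t|X^*_t|)$,
$$|\mathbb E_tY_T-Y_t|\le\Theta(T-t),\qquad\mathbb E_t(Y_T-Y_t)^2\le\Theta^2(T-t).$$
By Cauchy–Schwarz,
$$Y_t\le\mathbb P_t(Y_T>0)^{1/2}\big(Y_t+\Theta\sqrt{T-t}\big)+\Theta(T-t).$$
The variable $Y_T$ is $\mathcal F_{T-}$-measurable. By Lévy's zero-one law, $\mathbb P_t(Y_T>0)\to0$ almost surely on $\{Y_T=0\}$. Hence $Y_t/\sqrt{T-t}\to0$ on that event. By (C.19), the event has probability zero. This proves (iii).

**Step 6: the multiplier.** Let $\Phi(w)=\mathbb EX_T^*$, and write $\mathcal J_w=\mathcal J_0-2w\,\mathbb EX_T+w^2$ for the cost with parameter $w$. Let $X^1,X^2$ be projected optimal systems for $w_1,w_2$. Letting the weight of the second system in (C.5) tend to zero gives
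$$\mathcal J_{w_1}(X^2)\ge\mathcal J_{w_1}(X^1)+\mathbb E(X^1_T-X^2_T)^2.$$
Adding the symmetric inequality yields
$$(w_1-w_2)\big(\Phi(w_1)-\Phi(w_2)\big)\ge\big(\Phi(w_1)-\Phi(w_2)\big)^2.$$
So $\Phi$ is nondecreasing and $1$-Lipschitz.

Suppose that $\Phi(w_1)=\Phi(w_2)$. Then the optimal control for $w_1$ is also optimal for $w_2$. By (9), the two feedback densities agree along its wealth process $X^*$. Since $K(X_t^*)$ is open and $\sigma'\rho\ne0$, comparing the linear terms in their exponents gives $V_x(t,X_t^*;w_1)=V_x(t,X_t^*;w_2)$ almost everywhere. By convexity and Lemma 3(c), $V_x(t,x;w)\to2(x-w)$ locally uniformly on $I$ as $t\uparrow T$. Since $X_T^*\in I$, we get $w_1=w_2$. So $\Phi$ is strictly increasing.

Projecting a system of finite cost on $W$ gives a feasible classical strategy with the same mean, because $\overline{\mathcal C}$ is closed and convex. Hence $z_-\le\Phi\le z_+$. Conversely, the mixtures of Step 4 with small $\gamma$ have finite cost, and their means approach any given $\mathbb Ex_T^u$. For any system $Y$ of finite cost from $x_0$, optimality gives
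$$2w\big(\mathbb EY_T-\Phi(w)\big)\le\mathcal J_0(Y)-\inf\mathcal J_0<\infty .$$
Dividing by $|w|$ and letting $w\to\pm\infty$ shows that $\Phi(\pm\infty)=z_\pm$. This proves (iv). ∎

### C.3 Proof of Theorem 2

By (A.2), convergence of terminal wealths in $L^2$ implies convergence of the strategies. So the feasible terminal wealths form a nonempty closed convex set $\mathcal X\subset L^2$, and each determines its strategy. The unique point of $\mathcal X$ nearest to the constant $w$ is $\bar x_T$.

Inequality (C.15) with $u=\bar u$ reads $\Delta+D\le\kappa T$. The projection $\hat X_T=\mathbb E[X_T^*|W]$ belongs to $\mathcal X$, so
$$\Delta-D=2\,\mathbb E[(\bar x_T-w)(X^*_T-\bar x_T)]=2\,\mathbb E[(\bar x_T-w)(\hat X_T-\bar x_T)]\ge0 .$$
Thus $D\le\kappa T/2$. The last inequality in (11) follows from (A.2) applied to $X^*-\bar x$. For a fixed target, repeat the argument with $\{\xi\in\mathcal X:\mathbb E\xi=z\}$ in place of $\mathcal X$. This set contains $\hat X_T$.

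Next put $\nu=1/\lambda$ and
$$g(\nu)=\nu\,(V-V^{\rm cl})(0,x_0;w)=\min_\pi\Big\{\nu\big[\mathbb E(X^\pi_T-w)^2-\mathbb E(\bar x_T-w)^2\big]+\mathbb E\int_0^T\mathcal E(\pi_t)dt\Big\}.$$
The admissible set does not depend on $\lambda$. Hence $g$ is concave, with supergradient $\Delta\in[0,Td/\nu]$ at $\nu$. So $g(1)\le g(\nu)\le g(1)+Td\ln\nu$ for $\nu\ge1$, which is the stated bound on the values.

It remains to prove sharpness. Without constraints, $Y=X^*-\bar x$ has $\sigma m=-\rho Y$ and $c^2=\frac\kappa2e^{\theta^2(T-t)}$. Thus
$$\frac{d}{dt}\mathbb EY_t^2=-\theta^2\,\mathbb EY_t^2+\frac\kappa2e^{\theta^2(T-t)},$$
and $D=\kappa T/2$.

For $\Delta$, take $\mathcal C=\{u^i>0\text{ for all }i,\ \sum_iu^i<x\}$, $\sigma=\mathrm{Id}$, $\rho=(1,\dots,1)'$ and $w<x_0$. Every classical or exploratory control has $b\ge0$ and
$$\mathbb E(X_T-w)^2\ge(x_0-w)^2+2(x_0-w)\,\mathbb E\int_0^Tb_t\,dt.$$
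So $\bar u=0$, and (11) gives $\mathbb E\int_0^Tb(\pi_t^*)dt\le\kappa T/(2(x_0-w))$. The relative entropy with respect to $d$ independent exponential variables of mean $\lambda$ is nonnegative, so $\mathcal E(\pi)\ge d\ln\nu-\nu b(\pi)$. Therefore
$$g(\nu)\ge Td\ln\nu-\frac{Td}{2(x_0-w)}.$$
Since $g'=\Delta$ almost everywhere, we conclude that $\limsup_{\lambda\to0}\Delta/(\lambda dT)=1$. ∎

### C.4 Proof of Theorem 3

**Step 1: the value.** Fix $y_0>0$ with $\ell+y_0\in I$. For $0<y\le y_0$, put $R(\tau,y)=U(\tau,\ell+y)+\kappa\tau\ln y$. Let $X$ be optimal from $\ell+y$, and let $Y=X_\tau-\ell\ge0$.

With $\xi_t=\exp(-\rho'W_t-\theta^2t/2)$, the process $\xi_t(X_t-\ell)$ is a local martingale with integrable supremum. So $\mathbb E[\xi_\tau Y]=y$. By Hölder's inequality and (C.16),
$$\mathbb EY\le(\mathbb E\,\xi_\tau Y)^{1/2}(\mathbb EY^2)^{1/4}(\mathbb E\,\xi_\tau^{-2})^{1/4}\le C\sqrt y.$$
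Contract the system toward $(\ell,0,0)$ by a factor $\gamma\in(0,1)$. By (C.4), the total running cost rises by at most $-\kappa\tau\ln\gamma$. The terminal cost rises by at most $2|\ell-w|\,\mathbb EY$. Hence
$$R(\tau,\gamma y)\le R(\tau,y)+C\sqrt y.$$
Together with (C.6), this shows that $R$ is bounded, locally uniformly in $\tau>0$. It also gives $\limsup_{y\downarrow0}R\le\liminf_{y\downarrow0}R$. So $R(\tau,y)$ has a finite limit $R_0(\tau)$ as $y\downarrow0$.

**Step 2: rescaling.** Define
$$U^\varepsilon(\tau,y)=U(\tau,\ell+\varepsilon y)+\kappa\tau\ln\varepsilon .$$
By Step 1, $U^\varepsilon\to R_0(\tau)-\kappa\tau\ln y$ pointwise as $\varepsilon\downarrow0$. A change of variables in the integral defining $H$ gives
$$U^\varepsilon_\tau=H^\varepsilon(y,U^\varepsilon_y,U^\varepsilon_{yy}),$$
where $H^\varepsilon$ is the Hamiltonian of $\mathcal C^\varepsilon=(\mathcal C-(\ell,0))/\varepsilon$. These sets satisfy Assumption 1 and increase as $\varepsilon\downarrow0$.

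Fix a compact rectangle in $(0,\infty)^2$. The following bounds hold on it uniformly for small $\varepsilon$.

- $U^\varepsilon$ is bounded, by Step 1.
- $U^\varepsilon_\tau\le U^\varepsilon/\tau+\kappa$ by Lemma 3(d), and $U^\varepsilon_\tau\ge-C$ by (C.18). With convexity in $y$, this makes the convergence of $U^\varepsilon$ locally uniform. Convexity then gives $U^\varepsilon_y\to-\kappa\tau/y$ locally uniformly.
- $U^\varepsilon_{yy}\ge(U^\varepsilon_y)^2/C\ge1/C$, by the second bound in (7).
- $U^\varepsilon_{yy}\le C$, because $H^0(U^\varepsilon_y,U^\varepsilon_{yy})\le U^\varepsilon_\tau\le C$.

Put $Z^\varepsilon=e^{-H^\varepsilon/\lambda}$. The positive integrals $Z^\varepsilon$ and $-Z^\varepsilon_q$ increase as $\varepsilon\downarrow0$, and are bounded by their unconstrained counterparts. The Lipschitz constants of $Z^\varepsilon$ from Lemma 1 are uniform. So on compact sets, $H^\varepsilon$ is uniformly Lipschitz and $H^\varepsilon_q$ is uniformly positive.

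Step 2 of Appendix C.2 now applies uniformly in $\varepsilon$, and the functions $U^\varepsilon_{yy}$ are locally equicontinuous. They converge in distributions to $\kappa\tau/y^2$, so they converge locally uniformly. Taking $y=1$ and $\tau=T-t$ gives the two derivative limits.

**Step 3: the policy.** With $\varepsilon=x-\ell$, the density of $v=u/\varepsilon$ is proportional to
$$1_{K(x)/\varepsilon}(v)\,\exp\Big(-\frac1\lambda\Big(U^\varepsilon_y(\tau,1)\,\rho'\sigma v+\frac12U^\varepsilon_{yy}(\tau,1)\,|\sigma v|^2\Big)\Big).$$
For small $\varepsilon$ these functions are dominated by a fixed multiple of a Gaussian density. They converge pointwise to
$$1_{K_\ell}(v)\exp\big(\tau d\,(\rho'\sigma v-|\sigma v|^2/2)\big).$$
By dominated convergence, the normalized densities converge in $L^1$ to (12). ∎
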